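# The Exact Low-Degree Limit of Informative Subspace Learning for Counterfactual Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational studies often record thousands of covariates, while the outcome is believed to depend on only a few linear combinations of them. How accurately can the average treatment effect then be estimated with limited computation? We consider $d$ standard Gaussian covariates and bounded outcomes that depend on a subspace of fixed dimension through a link from a compact class. The propensity score is an arbitrary function with values in $[\eta,1-\eta]$. There are $n=d^\alpha$ samples, where $\alpha>1$ and $2\alpha$ is not an integer.

We determine the exact limit, as $d\to\infty$, of the minimax error of low-degree polynomial estimators. It is half the width of the widest identified interval in a fixed-dimensional problem with an *unmeasured* confounder, whose first $\lfloor 2\alpha\rfloor$ conditional moments are Gaussian. Estimators of constant degree come arbitrarily close to this limit, and degrees up to a small power of $d$ do no better. For $L$-Lipschitz single-index links, the limit is $(\pi/4+o(1))(1-2\eta)L/\sqrt\alpha$ as $\alpha\to\infty$, although exhaustive search is consistent once $n\gg d$. A polynomial-time method that applies nearest neighbor matching in a learned subspace attains the same constant.

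## Introduction

When a treatment cannot be randomized, its effect has to be estimated by comparing treated and untreated samples that are otherwise similar. Nearest neighbor matching (NNM) makes this comparison directly, but its bias grows quickly with the number of covariates (Abadie and Imbens 2006).

Chang and Dy (2017) proposed to match in an *informative subspace*, a low-dimensional projection that predicts the outcome. They learn it by maximizing the Hilbert-Schmidt Independence Criterion (HSIC), and they assume only unconfoundedness and overlap of the treatment assignment. Their experiments raise a basic question. If an informative subspace exists, how much confounding can a scalable method remove?

The difficulty is that each potential outcome is observed only in a group selected by the unknown propensity score. This selection can cancel the low-order moments that would reveal an informative direction, while still inducing bias along it. To a method that cannot find this direction, it is an unmeasured confounder.

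We turn this observation into an exact result for standard Gaussian covariates, bounded outcomes, and $n=d^\alpha$ samples with $\alpha>1$ and $2\alpha\notin\mathbb N$. Our model of limited computation is the class of estimators that are low-degree polynomials in the covariates. We make three contributions. (1) For every compact class of links, we identify the limiting minimax root-mean-square error of these estimators. (2) For $L$-Lipschitz single-index links and overlap $\eta$, we show that this limit is

$$\Big(\frac{\pi}{4}+o(1)\Big)(1-2\eta)\,L\,\sqrt{\frac{\log d}{\log n}},\tag{1}$$

where first $d\to\infty$ and then $\alpha\to\infty$. (3) We give a polynomial-time subspace learner after which NNM has error at most (1).

The next section reviews related work. We then present the matching method and compare it with the best low-degree estimator. All proofs are in the supplemental material.

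## Related Work

Three lines of work are close to ours.

- **Matching after dimension reduction.** Outcome-based reductions include prognostic scores (Hansen 2008) and sufficient dimension reduction (Luo and Zhu 2020). Liu and Ruan (2024) show that maximizing HSIC can miss relevant features. These works do not study computational limits.
- **Learning Gaussian multi-index models.** For a fixed link, the sample complexity of efficient subspace recovery is governed by the generative exponent (Damian et al. 2024) and the generative leap (Damian, Lee, and Bruna 2025). Latourelle-Vigeant and Misiakiewicz (2026) extend this theory to spherical designs. Diakonikolas et al. (2025a; 2025b) allow adversarial label noise.
- **Computation under selection.** Verchand et al. (2026) and Diakonikolas, Kane, and Pittas (2026) study Gaussian mean estimation with data missing not at random. The former show that error $\epsilon$ costs roughly $d^{1/\epsilon^2}$ samples for several families of efficient algorithms. In our problem, selection depends only on observed covariates and the target is a scalar.

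The multi-index results pair a learning algorithm with a testing lower bound and determine a sample exponent. We determine the error itself, including its constant, also at sample sizes too small for subspace recovery. Moreover, the pair (treatment, outcome) need not follow a multi-index model here, since the propensity score may depend on all $d$ coordinates.

We borrow several ideas. Growing a subspace from conditional Hermite moments is due to Diakonikolas et al. (2025a) and Damian, Lee, and Bruna (2025). The latter also estimate products of flattened tensors from distinct samples. Hiding a direction by moment matching follows Diakonikolas, Kane, and Stewart (2017). The low-degree framework for estimation is due to Schramm and Wein (2022), and Montanari and Wein (2025) obtain an exact low-degree error for rank-one matrix estimation. Our use of tensor invariants is inspired by Regts and Schrijver (2016) and Kunisky, Moore, and Wein (2024). The final answer is a computational analogue of the modulus of continuity of Donoho and Liu (1991), evaluated in a moment-constrained sensitivity model in the spirit of Tan (2006).

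## Proposed Method

Fix an integer $q\ge1$ and $\eta\in(0,1/2)$. A *link* is a pair $P=(P_0,P_1)$ of continuous maps from $\mathbb R^q$ to the probability laws on $[0,1]$, equipped with the 1-Wasserstein distance. Let $\mu_t(z)$ be the mean of $P_t(z)$. We fix a nonempty class $\mathcal P$ of links that is compact under locally uniform convergence.

A *model* consists of a link $P\in\mathcal P$, a matrix $W\in\mathbb R^{d\times q}$ with orthonormal columns, and a measurable propensity score $e$. All three are unknown. The covariates are $X\sim\mathcal N(0,I_d)$, and we assume:

- **Unconfoundedness and an informative subspace**: given $(X,T)$, the potential outcome $Y^{(t)}$ has law $P_t(W^\top X)$.
- **Overlap**: $\Pr(T=1\mid X)=e(X)\in[\eta,1-\eta]$.

We observe $n$ independent copies of $(X,T,Y)$, where $Y=Y^{(T)}$. The target is the average treatment effect $\tau=\mathbb E[Y^{(1)}-Y^{(0)}]$, which depends only on $P$. Throughout,

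$$n=\lfloor d^\alpha\rfloor,\qquad \alpha>1,\qquad 2\alpha\notin\mathbb N,\qquad k=\lfloor2\alpha\rfloor .$$

The *worst-case error* of an estimator $\hat\tau$ is the supremum of $(\mathbb E(\hat\tau-\tau)^2)^{1/2}$ over all models in dimension $d$.

Our bounds are expressed through an auxiliary problem that does not involve $d$. Let $H_j$ be the normalized Hermite tensor of order $j$.

**Definition 1 (Hidden Configuration)** *A configuration consists of $P\in\mathcal P$, matrices $A\in\mathbb R^{q\times m}$ and $B\in\mathbb R^{q\times q}$ with $AA^\top+BB^\top=I$, and a measurable function $e:\mathbb R^{m+q}\to[\eta,1-\eta]$. It generates, in order,*

$$(S,U)\sim\mathcal N(0,I_{m+q}),\qquad T\sim\mathrm{Bernoulli}(e(S,U)),\qquad Y\sim P_T(AS+BU).$$

*Its visible law is the law of $(S,T,Y)$. It is $k$-hidden if $\mathbb E[H_j(U)\mid S,T,Y]=0$ for $1\le j\le k$.*

Thus $U$ is an unmeasured confounder whose first $k$ moments remain Gaussian given everything visible. Adjusting for $S$ alone yields

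$$\tau_{\rm vis}=\mathbb E\big[\mathbb E[Y\mid S,T=1]-\mathbb E[Y\mid S,T=0]\big].$$

Taking suprema over $k$-hidden configurations with $m=2q+1$, define

$$\beta_k=\sup|\tau_{\rm vis}-\tau|,\qquad \omega_k=\sup\{|\tau-\tau'|:\text{the two visible laws are equal}\}.\tag{2}$$

Both are nonincreasing in $k$, and $\omega_k/2\le\beta_k$.

### Directional HSIC

Fix integers $J,\ell\ge1$. Let $\Phi$ be the set of features $\mathbb I[T=t]\,Y^r$ with $t\in\{0,1\}$ and $0\le r\le J$. For $\phi\in\Phi$, put $c_{\phi,j}=\mathbb E[\phi\,H_j(X)]$.

**Definition 2 (Directional HSIC)** *For $Q\in\mathbb R^{d\times d}$, let $C_{\phi,a,j}(Q)$ be the tensor $(I^{\otimes j}\otimes Q^{\otimes a})c_{\phi,a+j}$, flattened into a matrix whose rows are labeled by its first index. Set*

$$M(Q)=\sum_{\phi\in\Phi}\sum_{a=0}^{\ell}\sum_{j=1}^{k}C_{\phi,a,j}(Q)\,C_{\phi,a,j}(Q)^\top,\qquad N(Q)=(I-Q)M(Q)(I-Q)^\top.\tag{3}$$

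When $Q$ projects onto the current subspace, $\operatorname{tr}M(Q)$ is an HSIC between $X$ and $(T,Y)$, with features of degree at most $k$ outside that subspace. The matrix $N(Q)$ shows which new directions contribute to it.

### Optimization

We split the data into batches of size $n_0=\lfloor n/\log d\rfloor$. To estimate $N(Q)$, replace each occurrence of a tensor $c_{\phi,j}$ in (3) by its empirical mean on a fresh batch. Given $\theta>0$, $\rho\in(0,1)$ and an integer $p$, the method is as follows.

1. Start with the matrix $V$ whose only column is the first coordinate vector.
2. Multiply $p$ independent estimates of $N(VV^\top)$ and symmetrize the product. If its largest eigenvalue exceeds $\theta^p/2$, append a corresponding unit eigenvector to $V$ and repeat. Use at most $4(K/\theta)^p+1$ rounds, where $K=k|\Phi|$.
3. On a fresh batch, form $S_i=\rho V^\top X_i+\sqrt{1-\rho^2}\,\xi_i$, where the $\xi_i$ are independent standard Gaussian vectors.
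4. Let $j(i)$ index the nearest neighbor of $S_i$ in the opposite group. Return $\hat\tau_{\rm NNM}=n_0^{-1}\sum_i(2T_i-1)(Y_i-Y_{j(i)})$, or $0$ if a group is empty.

The noise in step 3 keeps matching from conditioning on fine details that step 2 has not examined.

**Theorem 1 (Matching Error Bound)** *For every $\epsilon>0$ there are constants $J,\ell,\theta,\rho,p$, independent of $d$, such that the worst-case error of $\hat\tau_{\rm NNM}$ is at most $\beta_k+\epsilon$ for all large $d$.*

**Complexity Analysis** The number of columns of $V$ is bounded. In the basis $V$, each flattened tensor has $O(d^k)$ entries. The method therefore uses $O(nd^k)$ arithmetic operations and a bounded number of $d\times d$ eigenvector computations.

## Theoretical Results

**Evaluation Metric** An estimator has *degree $D$* if it is a polynomial of total degree at most $D$ in the entries of $X_1,\dots,X_n$. Its coefficients may be arbitrary measurable functions of all the treatments and outcomes. Let $\mathrm{Risk}_d(D)$ be the infimum of the worst-case error over such estimators. Put $\kappa=\frac12-\frac{\alpha}{k+1}>0$. Our main result is the following.

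**Theorem 2 (Exact Low-Degree Risk)**

*(a) For every $\epsilon>0$, there is an estimator of degree bounded independently of $d$, computable in time polynomial in $d$, whose worst-case error is at most $\omega_k/2+\epsilon$ for all large $d$.*

*(b) $\liminf_{d\to\infty}\mathrm{Risk}_d(d^{\kappa/2})\ge\omega_k/2$.*

*Consequently, whenever $D\to\infty$ and $D\le d^{\kappa/2}$,*

$$\lim_{d\to\infty}\mathrm{Risk}_d(D)=\tfrac12\,\omega_{\lfloor2\alpha\rfloor}.$$

The limiting error is a step function of $\alpha$ that can drop only at multiples of $1/2$. It is entirely due to the restriction on the estimator.

**Proposition 1 (Exhaustive Search)** *For any sample sizes with $n/d\to\infty$, there is an estimator whose worst-case error tends to zero.*

We now evaluate the limit for two classes of links.

### Lipschitz Links

Let $\mathcal P_L$ consist of all links that are $L$-Lipschitz in the 1-Wasserstein distance, where $L>0$. This class is compact. It contains all links with binary outcomes and $L$-Lipschitz means.

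**Theorem 3 (Sharp Constant)** *Let $\mathcal P=\mathcal P_L$. If $q=1$, then*

$$\lim_{k\to\infty}\sqrt{2k}\,\frac{\omega_k}{2}=\lim_{k\to\infty}\sqrt{2k}\,\beta_k=\frac\pi2(1-2\eta)L.$$

*For every $q$, we have $\liminf_k\sqrt{2k}\,\omega_k/2\ge\frac\pi2(1-2\eta)L$ and $\beta_k\le L/\sqrt{\eta(1-\eta)(k+1)}$.*

Since $\sqrt{2k}\sim2\sqrt\alpha$, this proves (1), both as the low-degree optimum and as a guarantee for matching. Ordinary polynomial regression also gives an upper bound of order $\alpha^{-1/2}$, so the content of (1) lies in the lower bound and the constant. By monotonicity, $\omega_k>0$ for every $k$. Hence no polynomial sample size makes low-degree estimators uniformly consistent over $\mathcal P_L$, even with one informative direction.

### Polynomial and Convex Response Surfaces

The IHDP simulation used by Chang and Dy (2017) adds Gaussian noise to linear and exponential response surfaces. In our setting, surfaces of this kind cannot be hidden.

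**Proposition 2 (Additive Noise)** *Suppose that for every link in $\mathcal P$, $P_t(z)$ is the law of $\sigma(g_t(z)+\xi)$. Here $\xi$ is standard Gaussian, $\sigma:\mathbb R\to[0,1]$ is continuous and strictly increasing, and $g_t$ is a polynomial or a convex function. Then $\beta_2=\omega_2=0$.*

For such classes, matching reaches any fixed accuracy at every admissible $\alpha>1$, whatever the propensity score.

## Conclusion

With Gaussian covariates and an informative subspace, the minimax error of low-degree estimators is exactly that of a sensitivity analysis. Each factor $\sqrt d$ in the sample size adds one order of moment constraints on the unmeasured confounder. For Lipschitz single-index links, matching in a learned subspace attains the resulting optimal constant as $\alpha\to\infty$.

The lower bound is a theorem about polynomial estimators. For general polynomial-time algorithms, it is evidence of hardness and not a proof. The tuning constants come from compactness and are not explicit. We do not treat $\alpha\le1$, the boundary values $2\alpha\in\mathbb N$, or non-Gaussian covariates.

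## Supplemental Material

We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of a tensor and $\gamma$ for the standard Gaussian law or its density. A *frame* is a matrix with orthonormal columns. We use four standard facts (Janson 1997).

- **(H1)** Hermite tensors of different orders are orthogonal. Also $\mathbb E\langle b,H_j(X)\rangle^2\le\|b\|^2$, with equality for symmetric $b$. In dimension $q$, $\mathbb E\|H_j\|^2\le q^j$.
- **(H2)** If $X,X'$ are jointly Gaussian, each standard, and $G=\mathbb E X'X^\top$, then $\mathbb E[H_j(X')\mid X]=G^{\otimes j}H_j(X)$.
- **(H3)** For mutually orthogonal frames $R,V$,
$$H_j(R^\top x)\otimes H_a(V^\top x)=\tbinom{a+j}{j}^{1/2}\big((R^\top)^{\otimes j}\otimes(V^\top)^{\otimes a}\big)H_{a+j}(x).$$
- **(H4)** A polynomial $g$ of degree $D$ in Gaussian variables satisfies $\|g\|_{L^r}\le(r-1)^{D/2}\|g\|_{L^2}$ for $r\ge2$.

Bessel's inequality gives $\sum_j\|c_{\phi,j}\|^2\le1$. Each order $a+j$ occurs at most $k$ times in (3). Hence $\Gamma=M(I)$ satisfies

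$$\operatorname{tr}\Gamma\le K,\qquad 0\preceq M(\Pi)\preceq\Gamma\quad\text{for every orthogonal projection }\Pi.\tag{4}$$

### Approximately Hidden Configurations

The *defect* of a configuration is the maximum of $\mathbb E\|\mathbb E[\phi H_j(U)\mid S]\|$ over $\phi\in\Phi$ and $1\le j\le k$. The *distance* between two configurations with the same $m$ is the maximum over $\phi\in\Phi$ of the $L^1(\gamma)$ distance between their functions $s\mapsto\mathbb E[\phi\mid S=s]$.

**Lemma 1** *For every $\epsilon>0$ there are $J\geq 1$ and $\delta>0$ such that the following hold for every $m$.*

*(i) A configuration with defect at most $\delta$ satisfies $|\tau_{\rm vis}-\tau|\le\beta_k+\epsilon$.*

*(ii) Two configurations with defects and distance at most $\delta$ satisfy $|\tau-\tau'|\le\omega_k+\epsilon$.*

*Proof.* Otherwise there are counterexamples, indexed by $\nu$, with $J_\nu\to\infty$ and $\delta_\nu\to0$. In case (i), take the two configurations to be equal. After appending unused coordinates and rotating $S$, both $A_\nu$ and $A'_\nu$ act only on the first $2q$ coordinates $S^0$. Along a subsequence, the links and the matrices converge.

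Let $\mathcal E=\{f\in L^2(\mathbb R^q,\gamma):\eta\le f\le1-\eta\}$ with the weak topology. It is compact and metrizable. Along a further subsequence, $(S^0,e_\nu(S,\cdot),e'_\nu(S,\cdot))$ therefore converges in law in $\mathbb R^{2q}\times\mathcal E^2$, say to $(S^0,f,f')$.

Write $f_1=f$ and $f_0=1-f$. For $\phi=\mathbb I[T=t]Y^r$ and $0\le j\le k$, set

$$G^\nu_{\phi,j}(s,f)=\int f_t(u)H_j(u)\int y^r\,P_{\nu,t}(A_\nu s+B_\nu u)(dy)\,\gamma(du).$$

Then $\mathbb E[\phi H_j(U)\mid S]=G^\nu_{\phi,j}(S^0,e_\nu(S,\cdot))$. Define $G_{\phi,j}$ in the same way from the limiting link and matrices. These functions are bounded uniformly in $\nu$.

If $s_\nu\to s$, the factor multiplying $f_t$ converges strongly in $L^2(\gamma)$ by dominated convergence. So $G^\nu_{\phi,j}(s_\nu,f^\nu)\to G_{\phi,j}(s,f)$ whenever also $f^\nu\to f$ weakly. The extended continuous mapping theorem now gives, almost surely and for all $t,r$,

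$$G_{\phi,j}(S^0,f)=G'_{\phi,j}(S^0,f')=0\quad(1\le j\le k),\qquad G_{\phi,0}(S^0,f)=G'_{\phi,0}(S^0,f').\tag{5}$$

Realize $(f,f')$ as a measurable function of $S^0$ and one further independent Gaussian coordinate. The weak and norm Borel sets of $\mathcal E$ coincide, so we may choose versions that are jointly measurable in these coordinates and $u$. This produces two configurations with $m=2q+1$. Since polynomials are dense in $C[0,1]$, (5) says that both are $k$-hidden and that their visible laws agree.

The effects $\tau_\nu,\tau'_\nu$ converge to those of the limiting configurations. So does $\tau_{{\rm vis},\nu}$, because it is the expectation of a difference of ratios of the functions $G^\nu_{\phi,0}$, with denominators at least $\eta$. This contradicts (2). ∎

For a model and a frame $V\in\mathbb R^{d\times m}$, let $S=\rho V^\top X+\sqrt{1-\rho^2}\,\xi$. Define

$$h_t(s)=\mathbb E[Y\mid S=s,T=t],\qquad \tau_V=\mathbb E[h_1(S)-h_0(S)],\qquad c^V_{\phi,a}=(V^\top)^{\otimes a}c_{\phi,a}.$$

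Call $V$ *terminal* if $\|N(VV^\top)\|_{\rm op}\le\theta$ and $m+q\le d$.

**Lemma 2** *For every $\epsilon>0$ there are $J,\ell,\rho,\theta,\delta$ such that the following hold.*

*(i) If $V$ is terminal, then $|\tau_V-\tau|\le\beta_k+2\epsilon$.*

*(ii) Let $V,V'$ be terminal for two models and have equally many columns. If $\sum_{a\le\ell}\|c^V_{\phi,a}-c'^{\,V'}_{\phi,a}\|^2\le\delta^2/4$ for all $\phi\in\Phi$, then $|\tau-\tau'|\le\omega_k+\epsilon$.*

*Proof.* Take $J,\delta$ from Lemma 1. Choose a frame $R\in\mathbb R^{d\times q}$, orthogonal to $V$, whose span contains the columns of $(I-VV^\top)W$. Put $U=R^\top X$, $A=W^\top V$ and $B=W^\top R$. Then $AA^\top+BB^\top=I$ and $W^\top X=AV^\top X+BU$.

Draw $\tilde Y\sim P_T(AS+BU)$, coupled to $Y$ by using the same quantile. Then $(S,U,T,\tilde Y)$ is generated by a configuration, with propensity score $\mathbb E[e(X)\mid S,U]$.

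Both $W^\top X$ and $AS+BU$ are standard Gaussian, and their mean squared distance is at most $2q(1-\rho)$. The compact class $\mathcal P$ is locally equicontinuous. Hence $\mathbb E|Y-\tilde Y|\le\iota(\rho)$, where $\iota(\rho)\to0$ as $\rho\to1$, uniformly over models and frames.

Replacing $Y$ by $\tilde Y$ changes $\tau_V$ by at most $\iota/\eta$. By Cauchy–Schwarz, it changes $\mathbb E[\phi H_j(U)\mid S]$ by at most $(J\iota q^k)^{1/2}$ in $L^1$, for $0\le j\le k$. Choose $\rho$ so that these two bounds are at most $\epsilon$ and $\delta/8$, respectively.

For the original outcome and $1\le j\le k$, Parseval's identity and (H2) give

$$\mathbb E\|\mathbb E[\phi H_j(U)\mid S]\|^2=\sum_{a\ge0}\rho^{2a}\big\|\mathbb E[\phi\,H_j(U)\otimes H_a(V^\top X)]\big\|^2 .$$

By (H3), the terms with $a\le\ell$ sum to at most

$$(\ell+1)^k\operatorname{tr}\big(R^\top N(VV^\top)R\big)\le(\ell+1)^kq\theta.$$

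By Bessel's inequality, the others sum to at most $\rho^{2\ell}q^k$. Choose $\ell$, and then $\theta$, so that both bounds are at most $(\delta/8)^2$. The configuration then has defect at most $\delta$, and Lemma 1 gives (i).

For (ii), the Hermite coefficients of $\mathbb E[\phi\mid S]$ are $\rho^ac^V_{\phi,a}$. Orders up to $\ell$ contribute at most $\delta/2$ to the distance between the two configurations. Higher orders contribute at most $2\rho^\ell\le\delta/4$, and the two replacements of $Y$ contribute at most $\delta/4$. Lemma 1 applies again. ∎

### Estimable Tensors

Call a tensor-valued function $F$ of the model *estimable* if $\|F\|$ is bounded uniformly over models and dimensions, and $F$ has an unbiased estimator $\hat F$ with two properties:

- It has bounded degree, uses boundedly many batches, and is computable in polynomial time.
- For some $c>0$, $\mathbb E\|\hat F-F\|^2=O(d^{-c})$ uniformly over models.

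Below, the value of $c>0$ may change. Since $\alpha>\max(1,k/2)$,

$$d/n_0+d^k/n_0^2=O(d^{-c}).\tag{6}$$

**Lemma 3**

*(i) Estimable tensors are closed under linear combinations, permutations of indices, tensor products, and contractions of one tensor with another.*

*(ii) If $Q$ is an estimable matrix, then $Q^{\otimes j}c_{\phi,j}$ is estimable for every fixed $j\ge0$.*

*(iii) If $Q$ is an estimable matrix, then $N(Q)^p$ is estimable for every sufficiently large fixed $p$. For deterministic $Q$ of bounded norm, the bounds are uniform in $Q$ and the threshold for $p$ depends only on $\alpha$.*

*Proof.* We use independent batches for all factors. Part (i) follows because the operations are multilinear and have norm bounded independently of $d$.

By (H1), the empirical mean $\hat c$ of $\phi H_j(X)$ has covariance at most $I/n_0$. Let $G$ be a tensor product of $j$ independent estimates of $Q$. Then

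$$\mathbb E\|G(\hat c-c_{\phi,j})\|^2\le\mathbb E\|G\|^2/n_0,\qquad \|(G-Q^{\otimes j})c_{\phi,j}\|\le\|G-Q^{\otimes j}\|.$$

This proves (ii).

For (iii), define a norm on random square matrices by

$$s(Z)^2=\sup_{\|v\|=1}\max\{\mathbb E\|Zv\|^2,\ \mathbb E\|Z^\top v\|^2\}\le\mathbb E\|Z\|^2.$$

For independent $Z,Z'$,

$$s(ZZ')\le s(Z)s(Z'),\qquad \max\{\mathbb E\|ZZ'\|^2,\mathbb E\|Z'Z\|^2\}\le s(Z)^2\,\mathbb E\|Z'\|^2.\tag{7}$$

Fix $C=C_{\phi,a,j}(Q)$, and now let $G$ be a tensor product of $a$ independent estimates of $Q$. Estimate $C$ by $\bar C+\Delta$, where $\bar C$ and $\Delta$ are the flattenings of $(I\otimes G)c_{\phi,a+j}$ and $(I\otimes G)(\hat c-c_{\phi,a+j})$. Then $\mathbb E\|\bar C-C\|^2=O(d^{-c})$.

Put $\Sigma=I_{d^{j-1}}\otimes\mathbb E GG^\top$, so that $\|\Sigma\|_{\rm op}=O(1)$ and $\operatorname{tr}\Sigma^2=O(d^{j-1})$. Viewed as a vector, $\Delta$ has second moment matrix at most $I_d\otimes\Sigma/n_0$. Therefore, for unit $v$,

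$$\mathbb E\,\Delta^\top\Delta\preceq(d/n_0)\Sigma,\qquad \mathbb E\,\Delta^\top vv^\top\Delta\preceq\Sigma/n_0 .$$

For an independent copy $\bar C'+\Delta'$, it follows that

$$\mathbb E\|\Delta\bar C'^\top\|^2=O(d/n_0),\qquad s(\Delta\Delta'^\top)^2\le d\operatorname{tr}\Sigma^2/n_0^2=O(d^k/n_0^2).$$

By (6), $(\bar C+\Delta)(\bar C'+\Delta')^\top$ is unbiased for $CC^\top$, with error $O(d^{-c})$ in the norm $s$. Sum over $\phi,a,j$, and multiply on the two sides by independent estimates of $I-Q$ and its transpose. By (7), the result is $N(Q)+Z$ with $\mathbb EZ=0$ and $s(Z)=O(d^{-c})$.

Expand the product of $p$ independent copies of $N(Q)+Z$. Consider a term containing both $N(Q)$ and an error factor. Start from a factor $N(Q)$, whose Frobenius norm is $O(1)$, and apply (7) outwards. The term has mean squared norm $O(s(Z)^2)$. The term consisting only of errors has mean squared norm at most $d\,s(Z)^{2p}$, which is polynomially small for large $p$. ∎

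### Proof of Theorem 1

Take the constants of Lemma 2, and take $p$ from Lemma 3(iii). Condition on the earlier batches in each round. With probability tending to one uniformly over models, every matrix computed in step 2 is within $\theta^p/4$ of the corresponding $N^p$.

On this event, every appended vector $u$ is orthogonal to $V$ and satisfies

$$\theta^p/4\le u^\top N^pu\le K^{p-1}u^\top\Gamma u.$$

By (4), at most $4(K/\theta)^p$ vectors are appended. The algorithm therefore stops with $\|N\|_{\rm op}\le\theta$, so $V$ is terminal for large $d$. Since $|\hat\tau_{\rm NNM}|\le1$, by Lemma 2(i) it remains to prove that $\hat\tau_{\rm NNM}-\tau_V\to0$ in $L^2$, uniformly over models and frames with boundedly many columns.

Each $h_t$ is a ratio of Gaussian smoothings of functions with values in $[0,1]$, and its denominator is at least $\eta$. Hence it is Lipschitz, with a constant $L'$ that depends only on $\rho$ and $\eta$.

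Let $\varepsilon_i=Y_i-h_{T_i}(S_i)$, and let $K_i$ count how often sample $i$ is used as a match. Outside the exponentially unlikely event of an empty group,

$$\begin{aligned}n_0\hat\tau_{\rm NNM}={}&\sum_i(h_1-h_0)(S_i)+\sum_i(2T_i-1)\big[h_{1-T_i}(S_i)-h_{1-T_i}(S_{j(i)})\big]\\&+\sum_i(2T_i-1)(1+K_i)\varepsilon_i .\end{aligned}$$

The first average tends to $\tau_V$. For fixed $r>0$, overlap gives

$$\pi_r:=\Pr(\|S_i-S_{j(i)}\|>r)\le\mathbb E\big(1-\eta\,\gamma(\mathrm{Ball}(S,r))\big)^{n_0-1}\to0.$$

The second average has $L^2$ norm at most $L'r+\sqrt{\pi_r}$.

Given all $(S_i,T_i)$, the $\varepsilon_i$ are independent, centered and bounded by one. Two samples with the same match are within distance $2r$, unless one of them is farther than $r$ from that match. Thus

$$n_0^{-2}\,\mathbb E\sum_iK_i^2\le n_0^{-1}+2\pi_r+\Pr(\|S_1-S_2\|\le2r).$$

Letting $d\to\infty$ and then $r\to0$ shows that the last two averages vanish. Renaming $\epsilon$ completes the proof. ∎

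### Proof of Theorem 2(a)

We show that finitely many estimable scalars determine $\tau$ up to $\omega_k+\epsilon$, and then take a polynomial of those scalars.

Fix the constants of Lemma 2. Let $\mathcal A$ be the family generated from the zero matrix and the scalar $1$ by the operations of Lemma 3, using rational coefficients. It is countable, and all its members are estimable. List its scalar members as $I_1,I_2,\dots$.

**Claim.** *There is an $r$ such that any two models, of dimensions at least $r$, with $\max_{i\le r}|I_i-I'_i|\le1/r$ satisfy $|\tau-\tau'|\le\omega_k+\epsilon$.*

Suppose not. Then there are models $\mathcal M_\nu,\mathcal M'_\nu$, with dimensions tending to infinity, such that $|\tau_\nu-\tau'_\nu|>\omega_k+\epsilon$ and $I_i(\mathcal M_\nu)-I_i(\mathcal M'_\nu)\to0$ for every $i$. We pass to subsequences freely.

Call a pair of tensor sequences $(F_\nu,F'_\nu)$ *shared* if for every $\zeta>0$ there is a single $F\in\mathcal A$ with

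$$\limsup_\nu\big(\|F(\mathcal M_\nu)-F_\nu\|+\|F(\mathcal M'_\nu)-F'_\nu\|\big)\le\zeta.$$

The operations in Lemma 3(i) and (ii) are Lipschitz on bounded sets, uniformly over models and dimensions. They therefore preserve shared pairs. A shared pair of scalars satisfies $F_\nu-F'_\nu\to0$.

*Step 1: shared terminal subspaces.* Start from the shared projections $\Pi_\nu=0$ and $\Pi'_\nu=0$. Given shared projections, let $N_\nu=N(\Pi_\nu)$ and $N'_\nu=N(\Pi'_\nu)$, each computed in its own model.

These matrices are positive semidefinite with trace at most $K$, so each has at most $2K/\theta$ eigenvalues above $\theta/2$. Along a subsequence, some fixed interval $[\theta_1,\theta_2]\subset(\theta/2,\theta)$ of positive length contains no eigenvalue of either. Let $\chi$ equal $0$ below $\theta_1$ and $1$ above $\theta_2$, and be linear between. Then $\chi(N_\nu)$ and $\chi(N'_\nu)$ are spectral projections.

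We check that they are shared. Let $Q\in\mathcal A$ approximate $(\Pi_\nu,\Pi'_\nu)$ within $\zeta\le1$. Then $N(Q)$ approximates $(N_\nu,N'_\nu)$ within $O(\zeta)$. For symmetric matrices, $\|\chi(Z)-\chi(Z')\|\le\mathrm{Lip}(\chi)\|Z-Z'\|$ (Bhatia 1997, Chapter VII). So it suffices to approximate $\chi(N(Q))$ by members of $\mathcal A$.

Let $K'$ bound $\|N(Q)\|$, and take $p$ above the threshold in Lemma 3(iii). Apply Weierstrass's theorem to the continuous function $\chi(x)/x^p$. This gives a rational polynomial $g$ with $|x^pg(x)-\chi(x)|\le\zeta x/K'$ on $[0,K']$. The matrix $N(Q)^pg(N(Q))$ belongs to $\mathcal A$ and is within $\zeta$ of $\chi(N(Q))$, as required.

The ranks $\|\chi(N_\nu)\|^2$ and $\|\chi(N'_\nu)\|^2$ are shared bounded integers. We may therefore assume that they are equal and constant. If they vanish, stop. Otherwise replace $\Pi_\nu$ by the projection $\Pi_\nu+\chi(N_\nu)$, do the same for $\Pi'_\nu$, and repeat.

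Each added unit eigenvector $u$ satisfies $u^\top\Gamma u>\theta/2$. By (4), the process stops at a common rank $m\le2K/\theta$. We obtain terminal frames $V_\nu,V'_\nu$ whose projections are shared.

*Step 2: aligning the frames.* The tuples $(c^{V_\nu}_{\phi,a})_{\phi\in\Phi,\,a\le\ell}$ and their primed versions are bounded in a fixed finite-dimensional space. Assume that they converge to $\mathbf c$ and $\mathbf c'$.

Any complete contraction of a product of their entries is obtained by contracting a product of tensors $\Pi_\nu^{\otimes a}c_{\phi,a}$ with a tensor power of $\Pi_\nu$. It is therefore shared. Hence $\mathbf c$ and $\mathbf c'$ agree on all complete contractions.

By the first fundamental theorem for the orthogonal group, these contractions span the $O(m)$-invariant polynomials (Weyl 1939). Invariant polynomials of a compact group separate its orbits: approximate a continuous separating function by a polynomial and average over the group. So $\mathbf c'$ is an orthogonal transform of $\mathbf c$. After a change of basis in $V'_\nu$, Lemma 2(ii) gives $|\tau_\nu-\tau'_\nu|\le\omega_k+\epsilon$ for large $\nu$. This contradiction proves the claim.

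*Step 3: the estimator.* Write $\mathbf I=(I_1,\dots,I_r)$ and define

$$\Psi(x)=\inf_{\mathcal M'}\big\{\tau(\mathcal M')+2r\|x-\mathbf I(\mathcal M')\|_\infty\big\},$$

where $\mathcal M'$ ranges over all models of dimension at least $r$. The claim and $|\tau|\le1$ imply that every such model satisfies

$$\tau-\omega_k-\epsilon\le\Psi(\mathbf I)\le\tau.$$

The function $\Psi$ is continuous, and $\mathbf I$ lies in a fixed cube. Choose a polynomial $g$ within $\epsilon$ of $\Psi+\omega_k/2$ on that cube. Then $|g(\mathbf I)-\tau|\le\omega_k/2+2\epsilon$, and $g(\mathbf I)$ is estimable by Lemma 3(i). Renaming $\epsilon$ completes the proof. ∎

### Proof of Theorem 2(b)

Take a $k$-hidden configuration with $m=2q+1$. Write $X=(S,X')$, where $X'$ has dimension $d'=d-m$. Draw a uniformly random frame $R\in\mathbb R^{d'\times q}$ and set $U=R^\top X'$. For each $R$, this defines a model with the effect $\tau$ of the configuration. Let $\mathbb E_1$ denote expectation under the resulting mixture of $n$-sample laws.

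Put $O_i=(S_i,T_i,Y_i)$ and $O=(O_i)_{i\le n}$. The law of $O$ does not depend on $R$. Under $\mathbb E_0$, let $O$ have this same law, and let the $X'_i$ be independent standard Gaussians that are independent of $O$.

Let $z_j(O_i)=\mathbb E[H_j(U_i)\mid O_i]$, and define

$$L_b=\sum_{j_1+\dots+j_n=b}\Big\langle \mathbb E_R\bigotimes_iR^{\otimes j_i}z_{j_i}(O_i),\ \bigotimes_iH_{j_i}(X'_i)\Big\rangle .$$

Given $O$ and $R$, the $X'_i$ are independent under $\mathbb E_1$, and $H_j(X'_i)$ has mean $R^{\otimes j}z_j(O_i)$ by (H2). Hence every polynomial $F$ of degree at most $2D$ in the $X'_i$, with coefficients depending on $O$, satisfies

$$\mathbb E_1[F\mid O]=\sum_{b=0}^{2D}\mathbb E_0[L_bF\mid O].\tag{8}$$

Here $L_0=1$. A term in $L_b$ vanishes unless every nonzero $j_i$ is at least $k+1$. At most $2^bn^{b/(k+1)}$ index vectors remain, and for each of them $\mathbb E\prod_i\|z_{j_i}(O_i)\|^2\le q^b$.

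Let $R'$ be an independent copy of $R$. Each entry of $R^\top R'$ is distributed as a coordinate of a random unit vector, so its $L^b$ norm is at most $\sqrt{b/d'}$. By orthogonality,

$$\mathbb E_0L_b^2\le2^bn^{b/(k+1)}q^b\,\mathbb E\|R^\top R'\|_{\rm op}^b\le\Big(2q^3n^{1/(k+1)}\sqrt{b/d'}\Big)^b.\tag{9}$$

We now compare squared errors under the two laws. Let $D=\lfloor d^{\kappa/2}\rfloor$, and let $g$ be a polynomial of degree at most $D$ in the $X'_i$. Take all norms under $\mathbb E_0[\,\cdot\mid O]$. Hölder's inequality and (H4) give

$$|\mathbb E_0[L_bg^2\mid O]|\le\|L_b\|_{L^{D+1}}\|g\|^2_{L^{2+2/D}}\le D^{b/2}\|L_b\|_{L^2}\,(1+2/D)^D\|g\|_{L^2}^2 .$$

Since $(1+2/D)^D<8$, equation (8) yields

$$\mathbb E_1[g^2\mid O]\ge(1-\Delta)\,\mathbb E_0[g^2\mid O],\qquad \Delta=8\sum_{b=k+1}^{2D}D^{b/2}\|L_b\|_{L^2}.\tag{10}$$

By (9), for a constant $C$,

$$\mathbb E\Delta\le8\sum_{b\ge k+1}\big(CD^{3/2}d^{-\kappa}\big)^{b/2}\to0.$$

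Take a second $k$-hidden configuration with the same visible law and effect $\tau'$. It has the same $\mathbb E_0$, and its own $\mathbb E'_1$ and $\Delta'$. For any estimator $\hat\tau$ of degree $D$, apply (10) to $\hat\tau-\tau$ and to $\hat\tau-\tau'$. Since $(x-\tau)^2+(x-\tau')^2\ge(\tau-\tau')^2/2$ for all $x$,

$$\mathbb E_1(\hat\tau-\tau)^2+\mathbb E'_1(\hat\tau-\tau')^2\ge\tfrac12(\tau-\tau')^2\,\mathbb E(1-\Delta-\Delta')_+ .$$

The worst-case error is therefore at least $|\tau-\tau'|/2-o(1)$, uniformly in $\hat\tau$. Taking the supremum over pairs of configurations proves (b). ∎

### Proof of Theorem 3

Let $\psi_j$ be the Hermite functions, orthonormal in $L^2(\mathbb R,du)$. The span of $\psi_0,\dots,\psi_k$ consists of the products of $\gamma$ with polynomials of degree at most $k$. The $\psi_j$ are eigenfunctions of the Fourier transform. Their $L^1$ norms, sup norms and Lipschitz constants grow at most polynomially in $j$. Put $\Lambda=\sqrt{2k}$.

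We use the second-derivative case of the inequality of Hörmander (1954):

> Let $\Psi:\mathbb R\to\mathbb R$ be bounded, with spectrum disjoint from $(-1,1)$, and let $-a\le\Psi''\le b$, where $a,b>0$. Consider the $2\pi$-periodic function of mean zero whose second derivative is $b$ on one arc of the period and $-a$ on the other. Then $\Psi$ takes its values in the range of this function.

Direct integration shows that this range has length $\pi^2\lambda/2$, where $\lambda=ab/(a+b)$. The same bound on the oscillation of $\Psi$ holds when $ab=0$, since a bounded convex function is constant.

The next lemma transfers this inequality to Gaussian space. Related inequalities of Bohr type appear in Taikov (1967) for periodic functions and in Freud (1972) for weights.

**Lemma 4** *Let $a,b\ge0$ with $a+b=1-2\eta$, and let $\lambda=ab/(a+b)$. Suppose that $g:\mathbb R\to[-a,b]$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree at most $k$, and that $\mu:\mathbb R\to[0,1]$ is $L$-Lipschitz. Then, uniformly in $a,g,\mu$ as $k\to\infty$,*

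$$\Lambda\,\Big|\int g\mu\gamma\Big|\le\frac\pi2L\lambda+o(1).$$

*Proof.* *Step 1: a spectral gap.* The generating function of the $\psi_j$ gives

$$\pi^{-1/4}\exp(i\xi u-u^2/2)=\sum_j\exp(-\xi^2/4)\frac{(i\xi/\sqrt2)^j}{\sqrt{j!}}\psi_j(u).$$

The squared moduli of the coefficients are Poisson probabilities with mean $\xi^2/2$. Put $f=g\gamma$. Since $\int g\psi_j=0$ for $j\le k$, the Poisson tail bound gives, for every fixed $\epsilon>0$,

$$\sup_{|\xi|\le(1-\epsilon)\Lambda}|\hat f(\xi)|=O(\exp(-c_\epsilon k)).\tag{11}$$

*Step 2: integration by parts.* Fix a real even Schwartz function $h$ with integral one and with Fourier transform supported in $[-1/2,1/2]$. Let $h_\Lambda=\Lambda h(\Lambda\,\cdot)$ and $G(v)=\mathbb I[v>0]-\int_{-\infty}^vh$. Then $G$ decays rapidly and

$$f=f*h_\Lambda+(f*G(\Lambda\,\cdot))'.$$

By (11), $f*h_\Lambda$ is uniformly exponentially small. It is also $O((1+u^2)^{-2})$ uniformly in $k$. The geometric mean of these two bounds shows that its $L^1$ norm is exponentially small.

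Define the uniformly bounded function $F(u)=\int G(v)g(u-v/\Lambda)\,dv$. Since $\gamma'$ is integrable, $\Lambda\,f*G(\Lambda\,\cdot)$ differs from $\gamma F$ by $O(1/\Lambda)$ in $L^1$. Integration by parts gives

$$\Lambda\Big|\int f\mu\Big|\le L\int\gamma|F|+o(1).\tag{12}$$

*Step 3: rescaling.* Consider any sequence of instances with $k\to\infty$, along which $a$ and $b$ converge. We use the same letters for the limits. Fix $u$. Every subsequence has a further subsequence along which $g(u+\cdot/\Lambda)$ converges weak-* in $L^\infty$ to some $g_\infty$ with values in $[-a,b]$.

Let $\varphi$ be a Schwartz function whose Fourier transform has compact support in $(-1,1)$. By (11), $\int f(u+v/\Lambda)\varphi(v)\,dv\to0$. This integral also tends to $\gamma(u)\int g_\infty\varphi$. Hence the spectrum of $g_\infty$ avoids $(-1,1)$.

Moreover, $F(u+v/\Lambda)$ converges boundedly and pointwise to $F_\infty(v)$, where $F_\infty=G*g_\infty$. The bounded function $\Psi=G*F_\infty$ has spectrum outside $(-1,1)$. Convolution with $h$ annihilates $g_\infty$ and $F_\infty$, so $\Psi'=F_\infty$ and $\Psi''=g_\infty$.

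By Hörmander's inequality, the integral of $|F_\infty|$ over any component of $\{F_\infty\ne0\}$ is at most $\pi^2\lambda/2$. On a component of finite length $l$, the slope constraints place $|F_\infty|$ under a triangle of area $\lambda l^2/2$. The geometric mean of these two bounds is $\pi\lambda l/2$. At most two components cross the ends of an interval $[0,w]$. Thus, for every $u$ and $w>0$,

$$\limsup_k\frac1w\int_0^w|F(u+v/\Lambda)|\,dv\le\frac{\pi\lambda}2+\frac{\pi^2\lambda}{w}.$$

Integrating the average on the left against $\gamma(u)$ gives $\int\gamma|F|+O(w/\Lambda)$. Apply the reverse Fatou lemma, let $w\to\infty$, and use (12). Since the sequence of instances was arbitrary, the bound is uniform. ∎

**Upper bounds.** In a $k$-hidden configuration, let $\bar e=\mathbb E[e\mid S]$ and $g=e-\bar e$. Given $S$, the function $g$ is orthogonal to all polynomials of degree at most $k$ in $U$, and $\mu_t=\mu_t(AS+BU)$ is $L$-Lipschitz in $U$. Also

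$$\tau_{\rm vis}-\tau=\mathbb E\left[\frac{\mathbb E[g\mu_1\mid S]}{\bar e}+\frac{\mathbb E[g\mu_0\mid S]}{1-\bar e}\right].\tag{13}$$

Given $S$, the part of $\mu_t$ of Hermite degree above $k$ has $L^2$ norm at most $L/\sqrt{k+1}$, because its gradient is bounded by $L$. Since $\mathbb E[g^2\mid S]\le\bar e(1-\bar e)$, Cauchy–Schwarz in (13) gives the bound for general $q$.

For $q=1$, apply Lemma 4 with $a=\bar e-\eta$ and $b=1-\eta-\bar e$. Then

$$\lambda=\frac{1-2\eta}4-\frac{(\bar e-1/2)^2}{1-2\eta}\le(1-2\eta)\,\bar e(1-\bar e).$$

Equation (13) gives $\limsup_k\Lambda\beta_k\le\frac\pi2(1-2\eta)L$.

**Lower bound.** Fix a small $\epsilon>0$ and put $\Omega=(1+\epsilon)\Lambda$. For bounded $h$, let

$$\mathsf T h=\sum_{j\le k}\psi_j\int h\psi_j\,du.$$

Then $h-\mathsf Th$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree at most $k$. The sup norm and Lipschitz constant of $\mathsf Th$ are at most $\mathrm{poly}(k)\|h\|_\infty$. Call a function *negligible* if its sup norm and Lipschitz constant are both exponentially small in $k$.

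Mehler's formula gives, for $0<r<1$,

$$\sum_{j\le k}\psi_j(x)^2\le\frac{r^{-k}}{\sqrt{\pi(1-r^2)}}\exp\Big(-\frac{1-r}{1+r}x^2\Big).$$

As $r\to1$, we have $\log(1/r)\sim2(1-r)/(1+r)$. So for a fixed $r$ close enough to one, the right side is $O(\exp(-cx^2))$ on $|x|\ge\Omega$.

Now let $h$ be a fixed bounded $2\pi$-periodic function of mean zero. Its Fourier series expresses $\int h(\Omega u)\psi_j(u)\,du$ as a sum, with bounded coefficients, of the values of $\psi_j$ at nonzero multiples of $\Omega$. Therefore

$$\mathsf T[h(\Omega\,\cdot)]\text{ is negligible.}\tag{14}$$

Let $f$ be the $2\pi$-periodic triangular wave with slopes $\pm1$ and mean zero. The mean of $|f|$ is $\pi/4$. Choose a smooth $2\pi$-periodic function $\sigma$ of mean zero, with $|\sigma|\le1$, such that the mean $w$ of $\sigma f$ is at least $\pi/4-\epsilon$. With $s=1/2-\eta-\epsilon$, define

$$e_1=\tfrac12+s\,(I-\mathsf T)[\sigma(\Omega\,\cdot)],\qquad e_0=1-e_1,\qquad f_t=f(\Omega\,\cdot)-2sw(2t-1),$$

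$$\mu_t=\frac12+\frac{(1-\epsilon)L}{\Omega}\Big(f_t-\frac{\mathsf T(e_tf_t)}{e_t}\Big).$$

By (14), $e_1$ takes values in $[\eta,1-\eta]$ for large $k$ and has Lipschitz constant $O(\Omega)$.

The periodic functions $(\frac12\pm s\sigma)(f\mp2sw)$ have mean zero. Evaluated at $\Omega u$, they differ from the corresponding $e_tf_t$ by an exponentially small amount in sup norm. Hence $\mathsf T(e_tf_t)/e_t$ is negligible. It follows that, for large $k$, each $\mu_t$ is $L$-Lipschitz with values in $[0,1]$.

Consider the configuration with $A=0$, $B=I$, propensity score $e_1(U_1)$, and Bernoulli outcomes with means $\mu_t(U_1)$. Both $e_t-\frac12$ and $e_t(\mu_t-\frac12)$ are orthogonal to all polynomials of degree at most $k$. The same is then true of $\Pr(T=t,Y=y\mid U)-\frac14$. So the configuration is $k$-hidden, and its visible law makes $T$ and $Y$ independent fair coins, independent of $S$. Its effect is

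$$\tau=-\frac{(1-\epsilon)L}{\Omega}\,(4sw+o(1)).$$

Replacing each $\mu_t$ by $1-\mu_t$ preserves the hiding property and the visible law, and changes the sign of $\tau$. Thus $\omega_k/2\ge|\tau|$. Letting $k\to\infty$ and then $\epsilon\to0$ gives

$$\liminf_k\Lambda\,\omega_k/2\ge\frac\pi2(1-2\eta)L$$

for every $q$. Together with $\omega_k/2\le\beta_k$, this proves the theorem. ∎

### Proofs of the Propositions

*Proposition 1.* The class $\mathcal P$ is compact and locally equicontinuous, and $\mathbb E\|(W-W')^\top X\|^2=\|W-W'\|^2$. Hence the functions $x\mapsto\mu_t(W^\top x)$ have an $\epsilon$-net in $L^2(\gamma)$ of size at most $\exp(C_\epsilon d)$.

Let $\hat\mu_t$ minimize the squared error in group $t$ over this net. Hoeffding's inequality and a union bound show that, with probability tending to one uniformly over models,

$$\mathbb E_{X,T}\big[\mathbb I[T=t]\,(\hat\mu_t(X)-\mu_t(W^\top X))^2\big]\le2\epsilon^2.$$

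By overlap, $\int(\hat\mu_1-\hat\mu_0)\,d\gamma$ is then within $2\epsilon\sqrt{2/\eta}$ of $\tau$. This estimator is bounded, so it suffices to let $\epsilon\to0$ slowly. ∎

*Proposition 2.* Take a 2-hidden configuration. For fixed $s$ and $t$, put $g(u)=g_t(As+Bu)$ and define the finite signed measure

$$\nu(E)=\mathbb E\big[\mathbb I[T=t]\,(\|U\|^2-q)\,\mathbb I[g(U)\in E]\ \big|\ S=s\big].$$

Since $\sigma$ is injective, the hiding condition gives $\nu*\gamma=0$ for almost every $s$. The Fourier transform of $\gamma$ never vanishes, so $\nu=0$.

A nonconstant polynomial or convex function is continuous and unbounded. If $g$ were nonconstant, then for large $r$ the set $\{|g|>r\}$ would be a nonempty open subset of $\{\|u\|^2>q\}$. Overlap would give $\nu(\{|y|>r\})>0$, a contradiction.

Thus, for almost every $s$, neither outcome law depends on $U$. Hence $\tau_{\rm vis}=\tau$, so $\beta_2=0$ and $\omega_2=0$. ∎
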